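\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Learn}{\textsc{Learn}}
\newcommand{\Reg}{\textsc{Regret}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Misalignment, Random Choice, and Ranking:\\
An FPTAS and Optimal Regret for Logit Users\\ with Limited Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

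\begin{abstract}
A platform whose payoffs disagree with its users' preferences can still steer them, because
each user looks only at a prefix of the ranked list. Agarwal, Niazadeh and Patil gave efficient
learning algorithms with optimal regret for users who choose deterministically from this
prefix, and left random utility choice open. We settle their question for the multinomial
logit model.

We first consider the full-information problem, known in revenue management as display
optimization or product framing, for which the best known guarantee was a PTAS. We show that
an optimal permutation can be assembled recursively from a family of only $O(n^4)$ sets of
items. This gives a \emph{fully} polynomial-time approximation scheme (FPTAS) for arbitrary
utilities, payoffs and attention distributions.

Second, we obtain polynomial-time algorithms with the minimax regret $\Theta(\sqrt{nT})$, for
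$n$ items and $T$ rounds, in both of their bandit settings: stochastic payoffs with hidden
adversarial windows, and adversarial payoffs with stochastic windows.

Finally, we determine where these results stop. The FPTAS survives an outside option if the
platform may leave positions empty. With an outside option and no empty positions, which is the
model of Aouad and Segev, the problem is strongly NP-hard, so their PTAS cannot be made fully
polynomial unless $\mathrm{P}=\mathrm{NP}$. If payoffs and windows are both adversarial, no
efficient algorithm has regret $\mathrm{poly}(n)\,T^{1-c}$ for any $c>0$ unless
$\mathrm{NP}=\mathrm{RP}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A health or education platform often values the options it offers very differently from the
way its users do. It cannot choose on a user's behalf, but it does decide the order of the
list, and most users stop reading early. \citet{ANP} showed that this is enough control for
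online learning. In their model a user inspects a prefix of the list, called the attention
window, and takes her favorite item in it. The platform promotes a valuable item by following it
with items that the user likes less.

Their results depend on the choice being deterministic. A less preferred item is then never
selected, so it fills a position at no cost. Two consequences drive their algorithms. A single
permutation is optimal for all window sizes at once, and the achievable selection probabilities
have a short linear description. When choice is random, every item in the window takes some
probability from the others. An unattractive item with a very low payoff may then be a better
or a worse filler than an attractive item with a mediocre payoff, depending on how far the user
reads. With four items there may already be no permutation that is best for all windows
(Section~\ref{sec:lb}). \citet{ANP} leave the case of a known random utility model as an open
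problem.

The standard random utility model is the multinomial logit. For this model there is an
obstacle even before any learning takes place. Finding a good permutation for \emph{known}
payoffs is the display optimization problem of revenue management
\citep{DTW,GLTW,AS}, and the strongest guarantee for it that we know of is the polynomial-time
approximation scheme (PTAS) of \citet{AS}. A PTAS is efficient only at a fixed accuracy, and a
fixed loss per round means linear regret. Regret of order $\sqrt T$ calls for accuracy of
order $1/\sqrt T$. This leads to the following question.

\begin{quote}
\emph{When limited-attention users choose according to a logit model, can a polynomial-time
algorithm learn to rank with the same order of regret as a platform that picks the item itself?}
\end{quote}

We show that it can, in both settings of \citet{ANP}. The main step is a new description of
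optimal permutations.

\medskip
\noindent\textbf{Model.} There are $n$ items with known utilities $u_i$ and weights
$v_i=e^{u_i}$. In each of $T$ rounds the platform displays a permutation. The user inspects a
window of the first $w$ items and selects one of them with probability proportional to its
weight. The platform sees the selected item and its payoff, and does not see $w$. Deterministic
choice is the limit in which the utility gaps grow. Our regret bounds do not depend on the
weights. The two settings are:
\begin{enumerate}[label=(\roman*)]
\item Section~\ref{sec:stoch}: i.i.d.\ payoffs with unknown means, and an arbitrary sequence of
windows.
\item Section~\ref{sec:adv}: an arbitrary sequence of payoffs, and i.i.d.\ windows with a known
distribution.
\end{enumerate}
In both, the benchmark is the best fixed permutation in hindsight.

\medskip
\noindent\textbf{Main Technical Results.} Our results come in three parts.

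\smallskip
\noindent(a) We give an FPTAS for the full-information problem (Theorem~\ref{thm:fptas}). It
places no condition on the weights or on the window distribution. It extends to users with an
outside option when the platform may leave positions empty (Theorem~\ref{thm:empty}). That
version is the logit product framing problem, which is NP-hard \citep{GLTW,EU}.

\smallskip
\noindent(b) We give polynomial-time algorithms with regret $O(\sqrt{nT})$ in settings (i) and
(ii) (Theorems~\ref{thm:stoch} and~\ref{thm:adv}). The regret is measured against the exact
optimum, and the bounds are tight up to a constant. In setting (ii) the difficulty is purely
computational. In setting (i) we know of no published bound of this order, even for
inefficient algorithms.

\smallskip
\noindent(c) If users have an outside option \emph{and} all positions must be filled, the
full-information problem is strongly NP-hard (Theorem~\ref{thm:hard}). This is the version
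solved by the PTAS of \citet{AS}. Together with (a), this decides for each of the three
versions whether an FPTAS exists, assuming $\mathrm P\neq\mathrm{NP}$. It also implies that
settings (i) and (ii) cannot be merged: efficient learning is impossible when payoffs and
windows are both adversarial, unless $\mathrm{NP}=\mathrm{RP}$ (Corollary~\ref{cor:hard}).

\medskip
\noindent\textbf{High-level Overview of Techniques.} Draw item $i$ as the point $(v_i,v_ir_i)$,
where $r_i$ is its payoff. In a suitably chosen optimal permutation, the expected payoff is
nonincreasing in the window size. We deduce that, for every item, a single line through its
point separates the heavier items placed before it from the heavier items placed after it. The
lightest item therefore splits the list in one of at most $n$ ways, and the same holds
recursively in each part. However deep the recursion goes, each part is determined by two
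lines and a lower bound on the weight. So only $O(n^4)$ parts can occur, and a dynamic program
can range over all of them. The program never stores the set of items in a prefix. It stores
only their number and two rounded sums.

The same monotonicity lets us learn under hidden windows. The successive drops in expected
payoff along a monotone list form a probability vector, and the loss under window $w$ is the sum
of the first $w$ drops. Although $w$ is not observed, we can divide the realized loss among
the positions so that each of the first $w$ positions receives its own drop in expectation, and
the others receive nothing. The problem then behaves like a bandit with $n+1$ arms.

The hardness proof uses lists whose expected payoff first rises and then falls. The two phases
sort the same items by different keys, and the two orders together encode an exact cover
problem.

\subsection{Further Related Work}

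\noindent\emph{Display optimization.} Given an algorithm for the best assortment of bounded
size, \citet{DTW} obtain a factor of $1/2$ for what amounts to uniformly distributed windows,
and \citet{GLTW} obtain $6/\pi^2$ under a condition on the window distribution. \citet{AS} give
the PTAS for the logit model, and \citet{FJ} give a PTAS under additional constraints.
\citet{EU} survey this literature and treat windows that are not nested. Lemma~\ref{lem:mono}
below is the counterpart, without an outside option, of the unimodality of prefix revenues used
by \citet{AS}. The new structural steps are Lemmas~\ref{lem:cut} and~\ref{lem:split}.

\smallskip
\noindent\emph{Tools for the dynamic program.} Representing items by the lines
$\rho\mapsto v_i(r_i-\rho)$ is the classical approach to a single ratio \citep{Meg,RSS}.
Rounding numerators and denominators is the usual route to an FPTAS for a constant number of
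ratios \citep{DGZ}; our objective has $n$ of them. The recursion on the lightest item is the
Cartesian tree of \citet{Vui}. Geometrically, our separation property says that certain rays
leaving the item points do not cross. Orders induced by non-crossing rays are studied by
\citet{GHTU}.

\smallskip
\noindent\emph{Learning with choice and position effects.} In logit bandits the user sees the
whole assortment \citep{AAGZ}, possibly with weights that depend on position \citep{CDLZ}.
\citet{CLY} learn a cascade model with random attention spans, and measure regret against an
approximation algorithm. \citet{YNN} study a click model in which the browsing depth is observed.

\smallskip
\noindent\emph{Online linear optimization.} Lemma~\ref{lem:learn} combines known ingredients:
the regularizer of \citet{AB}, implicit exploration \citep{Neu}, feasible sets that change with
confidence bounds \citep{RM}, and the method of \citet{FW}. Online learning from an
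approximation oracle goes back to \citet{KKL}. Our payoff indices are a monotone form of the MOSS
indices of \citet{AB}. Section~\ref{sec:adv} follows the reduction of \citet{ANP}, with the
FPTAS in place of their polytope description.

\section{Preliminaries}\label{sec:prelim}

There are $n\ge2$ items with weights $v_i>0$. For a permutation $\pi$, let $\pi(k)$ be the item
in position $k$, and let $S_w=\{\pi(1),\dots,\pi(w)\}$. A user with window $w$ selects
$i\in S_w$ with probability $v_i/\sum_{j\in S_w}v_j$, independently of everything else. For a
payoff vector $r$ and a nonempty set $S$, put
\[
V(S)=\sum_{i\in S}v_i,\qquad N(S)=\sum_{i\in S}v_ir_i,\qquad R(S)=\frac{N(S)}{V(S)} .
\]
We write $V_w$, $N_w$ and $R_w=R_w(\pi;r)$ for the values at $S_w$, and omit arguments that are
clear from the context. Thus $R_w$ is the expected payoff under window $w$. A permutation $\pi'$
\emph{dominates} $\pi$ if $R_w(\pi')\ge R_w(\pi)$ for all $w$, and does so \emph{strictly} if
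one of these inequalities is strict. A permutation is \emph{monotone} if
$R_1\ge\dots\ge R_n$. We write $\Delta_m$ for the probability simplex in $\R^m$, and
$x_+=\max\{x,0\}$.

For $j\notin S$, the value $R(S\cup\{j\})$ is an average of $R(S)$ and $r_j$ with positive
coefficients. Exchanges of items are governed by the lines
\[
g_i(\rho)=v_i(r_i-\rho).
\]

\begin{fact}\label{fact:swap}
Let $S'$ be obtained from $S$ by replacing $i\in S$ with $j\notin S$. Then $R(S')-R(S)$ has the
same sign as $g_j(R(S))-g_i(R(S))$.
\end{fact}
\begin{proof}
For every $\rho$ we have $V(S')(R(S')-\rho)=\sum_{k\in S'}g_k(\rho)$. At $\rho=R(S)$ the
corresponding sum over $S$ is zero.
\end{proof}

Both learning algorithms use the next lemma, which is proved in Appendix~\ref{app:facts}. An
\emph{oracle} for a compact convex set $\cK\subseteq\Delta_m$ takes $c\in\R^m$ and $\xi>0$. In
time $\mathrm{poly}(m,\|c\|_\infty/\xi)$ it returns a point of $\cK$ that minimizes
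$\ip{c}{\cdot}$ up to an additive $\xi$. Running times of oracles and of our learning
algorithms are counted in arithmetic operations.

\begin{lemma}\label{lem:learn}
For $m\ge2$ there is a procedure \Learn{} with the following behavior. In round $t\in[T]$ it is
given an oracle for a set $\cK_t\subseteq\Delta_m$, which may depend on the past. In time
$\mathrm{poly}(m,T)$ it outputs $x^t\in\cK_t$ as an explicit convex combination of answers of
this oracle. It then receives a random vector $z^t\in[0,1]^m$. Suppose that, given the history
up to the choice of $x^t$, the mean of $z^t_k$ is $x^t_k\ell^t_k$, where
$\ell^t\in[0,1]^m$ is determined by that history. Then every fixed $x^*$ that almost surely lies
in all the sets $\cK_t$ satisfies
\[
\E\sum_{t=1}^T\ip{\ell^t}{x^t-x^*}\le6\sqrt{mT}.
\]
\end{lemma}

\section{The Full-Information Problem}\label{sec:offline}

In this section the payoffs $r_i\ge0$ and window coefficients $q_w\ge0$ are given. The
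coefficients need not sum to one. We want to maximize
\[
F(\pi)=\sum_{w=1}^nq_wR_w(\pi;r).
\]

\begin{theorem}\label{thm:fptas}
For every $\epsilon\in(0,1)$, Algorithm~\ref{alg:fptas} returns a permutation $\pi$ with
$F(\pi)\ge(1-\epsilon)\max_{\pi'}F(\pi')$. It performs $\mathrm{poly}(n,1/\epsilon)$ arithmetic
and rounding operations. On rational input, all numbers have polynomial length.
\end{theorem}

\subsection{The Structure of Optimal Permutations}

\begin{lemma}\label{lem:mono}
Every permutation that is not monotone is strictly dominated by a monotone one, which can be
found in polynomial time.
\end{lemma}
\begin{proof}
Suppose $R_1\ge\dots\ge R_w<R_{w+1}$, and let $j=\pi(w+1)$. By the averaging property,
$r_j>R_w$ and $r_{\pi(m)}\le R_m$ for all $m\le w$. Let $k\le w$ be the first position with
$R_k<r_j$. Move $j$ to position $k$, and shift the items in positions $k,\dots,w$ one place
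later. Write $R'_m$ for the new values. Only windows $k,\dots,w$ are affected.

If $k=1$ then $R'_k=r_j$, and otherwise $r_j\le R'_k\le R_{k-1}$. In both cases $R'_k>R_k$. For
$k<m\le w$ we have $r_j>R_{m-1}$, so $R'_m=R(S_{m-1}\cup\{j\})\ge R_{m-1}\ge R_m$. Hence the new
permutation strictly dominates the old one.

For $k\le m\le w$, position $m+1$ now holds $\pi(m)$, whose payoff is at most $R_m\le R'_m$.
Thus $R'_{m+1}\le R'_m$, and so $R'_1\ge\dots\ge R'_{w+1}$. After fewer than $n$ such moves the
permutation is monotone.
\end{proof}

For the rest of this section, label the items so that $v_1\le\dots\le v_n$. Define
\[
H_i(\rho)=\{j>i:\ g_j(\rho)>g_i(\rho)\},\qquad \cH_i=\{H_i(\rho):\rho\in\R\}.
\]
For $j>i$ the function $g_j-g_i$ is nonincreasing. So $\cH_i$ is a chain of at most $n$ sets,
and we can list it by sorting the points where $g_i$ meets the other lines. Call a permutation
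\emph{separated} if, for every item $i$, the set of items $j>i$ that precede $i$ belongs to
$\cH_i$.

\begin{lemma}\label{lem:cut}
Every permutation is dominated by a separated one.
\end{lemma}
\begin{proof}
Among the permutations that dominate the given one, keep those that maximize $\sum_wR_w$. Among
these, let $\pi$ have the fewest inversions with respect to the labels. By
Lemma~\ref{lem:mono}, $\pi$ is monotone. Take $i=\pi(k)$ and $j=\pi(l)$ with $j>i$, and put
$D=g_j-g_i$. Both $D$ and $w\mapsto R_w$ are nonincreasing, so
\begin{equation}\label{eq:single}
w\mapsto D(R_w)\quad\text{is nondecreasing.}
\end{equation}
We claim that $l<k$ if and only if $D(R_k)>0$.

Suppose $l>k$ and $D(R_k)>0$. Swapping the two items replaces $i$ by $j$ in the windows
$w\in[k,l-1]$ and changes no other window. On these windows $D(R_w)>0$ by~\eqref{eq:single}. By
Fact~\ref{fact:swap} each of them strictly improves, contrary to the choice of $\pi$.

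Suppose $l<k$ and $D(R_k)\le0$. The swap now replaces $j$ by $i$ in the windows $w\in[l,k-1]$.
On these windows $D(R_w)\le0$, so none of them gets worse. Swapping an inverted pair reduces the
number of inversions, which again contradicts the choice of $\pi$.

The items $j>i$ that precede $i$ are therefore exactly those in $H_i(R_k)$.
\end{proof}

There may be exponentially many separated permutations, but they are built from few sets. A
\emph{left wall} is a pair $(a,H)$ with $H\in\cH_a$, or the pair $(0,\emptyset)$. A \emph{right
wall} is a pair $(b,H')$ with $H'\in\cH_b$, or the pair $(0,[n])$. A \emph{block} is the empty
set or a set of the form
\begin{equation}\label{eq:block}
\{j>\max(a,b):\ j\notin H,\ j\in H'\}
\end{equation}
for a left wall and a right wall. There are $O(n^4)$ blocks, and $[n]$ is one of them.

A \emph{split} of a nonempty block $B$ is a triple $(B^-,i,B^+)$ in which
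\[
i=\min B,\qquad B^-=B\cap H,\qquad B^+=B\setminus(H\cup\{i\})\qquad\text{for some }H\in\cH_i,
\]
and both $B^-$ and $B^+$ are blocks. A block has at most $n$ splits. We define \emph{split
orders} recursively. The only split order of $\emptyset$ is the empty list. A split order of a
nonempty block $B$ is obtained by choosing a split and listing a split order of $B^-$, then $i$,
then a split order of $B^+$.

\begin{lemma}\label{lem:split}
Every separated permutation is a split order of $[n]$.
\end{lemma}
\begin{proof}
For each item $i$, let $P_i\in\cH_i$ be the set of items $j>i$ that precede $i$. Call a nonempty
interval of positions \emph{framed} if the item $a$ just before it and the item $b$ just after
it have smaller labels than every item inside it. A missing neighbor counts as label $0$. The
whole list is framed.

Every item of a framed interval exceeds $\max(a,b)$. An item $j>\max(a,b)$ lies in the interval
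exactly when it follows $a$ and precedes $b$. So the set $B$ of items in the interval is the
block~\eqref{eq:block} with walls $(a,P_a)$ and $(b,P_b)$, where the special wall is used for a
missing neighbor.

Now remove $i=\min B$ from the interval. The part to its left holds $B\cap P_i$, and the part to
its right holds $B\setminus(P_i\cup\{i\})$. Each part is empty or framed, so both sets are
blocks and we have a split of $B$. By induction on length, every framed interval carries a split
order of its block.
\end{proof}

\subsection{The Algorithm}

The contribution of a block to $F$ depends on the items before it only through their number $k$
and their sums $V$ and $N$. We round the two sums. Let $p$ be the smallest integer with
$\alpha:=2^{-p}\le\epsilon/(2n)$. The \emph{grid} consists of $0$ and the numbers $m2^e$ with
integers $e$ and $m$ such that $2^p\le m<2^{p+1}$. Let $\mathrm{up}(x)$ and $\mathrm{down}(x)$
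denote rounding $x\ge0$ up and down to the grid. Each changes $x$ by a factor of at most
$1+\alpha$.

Set $\Val(\emptyset,k,V,N)=0$. For a nonempty block $B$, set
\begin{equation}\label{eq:dp}
\Val(B,k,V,N)=\max_{(B^-,i,B^+)}\Big\{\Val(B^-,k,V,N)+q_{k'}\frac{N'}{V'}
+\Val(B^+,k',V',N')\Big\},
\end{equation}
where the maximum ranges over the splits of $B$, and
\[
k'=k+|B^-|+1,\qquad V'=\mathrm{up}\big(V+V(B^-\cup\{i\})\big),\qquad
N'=\mathrm{down}\big(N+N(B^-\cup\{i\})\big).
\]
The maximum is $-\infty$ if $B$ has no split.

\begin{algorithm}[ht]
\caption{\textsc{Split-and-Rank}}\label{alg:fptas}
\begin{algorithmic}[1]
\State \textbf{Input:} weights $v$, payoffs $r$, coefficients $q$, accuracy $\epsilon$.
\State Sort the items by weight. List the families $\cH_i$, the blocks, and their splits.
\State Evaluate $\Val([n],0,0,0)$ by~\eqref{eq:dp}, storing the value of every state reached.
\State \textbf{Return:} the split order of $[n]$ given by the maximizing splits.
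\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:fptas}]
Fix a split order $\pi$ of $[n]$, and follow the recursion along its splits. Each position $w$
occurs once as $k'$. Let $\tilde V_w$ and $\tilde N_w$ be the values of $V'$ and $N'$ at that
point. They are obtained from the exact sums over $S_w$ with at most $n$ intermediate
roundings. All terms are nonnegative, so
\begin{equation}\label{eq:round}
V_w\le\tilde V_w\le(1+\alpha)^nV_w,\qquad (1+\alpha)^{-n}N_w\le\tilde N_w\le N_w .
\end{equation}
Let $\tilde F(\pi)=\sum_wq_w\tilde N_w/\tilde V_w$. Since
$(1+\alpha)^{-2n}\ge1-2n\alpha\ge1-\epsilon$, we have
$(1-\epsilon)F(\pi)\le\tilde F(\pi)\le F(\pi)$.

The state passed to $B^+$ in~\eqref{eq:dp} does not depend on the order chosen inside $B^-$. The
two parts can thus be optimized independently, and the algorithm maximizes $\tilde F$ exactly
over all split orders. By Lemmas~\ref{lem:cut} and~\ref{lem:split}, some split order $\pi^*$
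maximizes $F$. The output $\pi$ therefore satisfies
$F(\pi)\ge\tilde F(\pi)\ge\tilde F(\pi^*)\ge(1-\epsilon)F(\pi^*)$.

It remains to count states. In every state reached, $V$ and $N$ approximate the sums over some
set of items as in~\eqref{eq:round}, and $(1+\alpha)^n<2$. A sum of at most $n$ nonnegative
terms lies between its largest term and $n$ times that term. So a nonzero $V$ lies in
$[v_i,2nv_i]$ for some $i$, and a nonzero $N$ lies in $[v_jr_j/2,\,nv_jr_j]$ for some $j$. Each
of them takes $O(n^2\epsilon^{-1}\log n)$ grid values. With $O(n^4)$ blocks and $n+1$ values of
$k$, there are $O(n^9\epsilon^{-2}\log^2n)$ states. Each has at most $n$ splits.
\end{proof}

\section{Stochastic Payoffs and Adversarial Attention Windows}\label{sec:stoch}

\subsection{Model and Notations}

Item $i$ has an unknown mean payoff $\mu_i\in[0,1]$. Its selections yield $\mu_i$ plus i.i.d.\
centered $1$-sub-Gaussian noise. The windows $w^1,\dots,w^T$ are arbitrary, are fixed in
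advance, and are never revealed. Let $\pi^t$ be the displayed permutation and $y^t$ the selected
item. We define
\[
\Reg(T)=\max_\pi\sum_{t=1}^TR_{w^t}(\pi;\mu)-\E\sum_{t=1}^T\mu_{y^t}.
\]

\subsection{The Upper Bound}

\subsubsection{The Algorithm}

Let $\hat\mu_{i,s}$ be the average of the first $s$ payoffs of item $i$, and put
\[
U_{i,s}=\hat\mu_{i,s}+b_s,\qquad b_s=\sqrt{\frac4s\Big(\log\frac{T}{ns}\Big)_+}\,.
\]
The \emph{index} $\nu^t_i$ is the smallest value $U_{i,s}$ seen before round $t$, clipped to
$[0,1]$. It equals $1$ if $i$ has not been selected yet.

Fix a vector $\nu\in[0,1]^n$ and use it as the payoff vector. Adopt the conventions $R_0=1$ and
$R_{n+1}=0$. If $\pi$ is monotone for $\nu$, its \emph{drops} $d_k=R_{k-1}-R_k$, for
$k\in[n+1]$, form a point of $\Delta_{n+1}$, and $\sum_{k>w}d_k=R_w$. Define
\[
\cK(\nu)=\mathrm{conv}\Big\{x\in\Delta_{n+1}:\ \text{for some }\pi,\
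\sum_{k>w}x_k\le R_w(\pi;\nu)\text{ for all }w\in[n]\Big\}.
\]
This set can only grow when a coordinate of $\nu$ increases. An \emph{atom} is a pair
$(\pi,\phi)$, where $\pi$ is monotone for $\nu$ and $\phi:[n+1]\to[n+1]$ satisfies
$\phi(k)\le k$. It represents the point with coordinates $x_j=\sum_{k:\phi(k)=j}d_k$. This point
lies in $\cK(\nu)$, since $\phi$ moves mass only to smaller indices.

\begin{lemma}\label{lem:oracle}
The set $\cK(\nu)$ has an oracle whose answers are given as atoms.
\end{lemma}
\begin{proof}
Given $c$, let $\phi(k)$ minimize $c_j$ over $j\le k$. Put $\tilde c_k=c_{\phi(k)}$ and
$q_w=\tilde c_w-\tilde c_{w+1}\ge0$. If $x$ and $\pi$ are as in the definition of $\cK(\nu)$,
then
\[
\ip cx\ \ge\ \ip{\tilde c}x\ =\ \tilde c_1-\sum_wq_w\sum_{k>w}x_k\ \ge\
\tilde c_1-\sum_wq_wR_w(\pi;\nu).
\]
For monotone $\pi$, the point represented by $(\pi,\phi)$ attains the right-hand side. So we run
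Algorithm~\ref{alg:fptas} with these $q_w$, and make its output monotone by
Lemma~\ref{lem:mono}. The additive error is at most $\epsilon\sum_wq_w\le2\epsilon\|c\|_\infty$.
\end{proof}

Suppose that a monotone $\pi$ is displayed and the user selects the item in position $\kappa$.
We divide the loss $1-\nu_{\pi(\kappa)}$ among the positions $k\in[n+1]$ as follows:
\begin{equation}\label{eq:Z}
Z_k=\begin{cases}d_k&\text{if }k<\kappa,\\ R_{k-1}-\nu_{\pi(k)}&\text{if }k=\kappa,\\
0&\text{if }k>\kappa.\end{cases}
\end{equation}

\begin{algorithm}[ht]
\caption{\textsc{Ranking under Hidden Windows}}\label{alg:stoch}
\begin{algorithmic}[1]
\State \textbf{Input:} weights $v$, horizon $T$. Start \Learn{} with $m=n+1$.
\For{$t=1,\dots,T$}
\State Compute $\nu^t$. Give \Learn{} the oracle for $\cK(\nu^t)$, and receive $x^t$ as a
mixture of atoms.
\State Draw $(\pi^t,\phi^t)$ from the mixture. Display $\pi^t$, and observe $y^t$ and its payoff.
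\State Compute $Z$ by~\eqref{eq:Z} with $\nu=\nu^t$. Give \Learn{} the vector
$z^t_j=\sum_{k:\phi^t(k)=j}Z_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:stoch}
For all weights, means and window sequences, Algorithm~\ref{alg:stoch} runs in time
$\mathrm{poly}(n,T)$ and has $\Reg(T)\le26\sqrt{nT}$.
\end{theorem}

\subsubsection{Regret Analysis}

\begin{lemma}\label{lem:Z}
The numbers in~\eqref{eq:Z} are nonnegative and sum to $1-\nu_{\pi(\kappa)}$. Under window $w$
they satisfy $\E Z_k=d_k\ind{k\le w}$.
\end{lemma}
\begin{proof}
Monotonicity gives $\nu_{\pi(k)}\le R_k\le R_{k-1}$, so $Z\ge0$. The sum telescopes. If $k>w$
then $\kappa<k$, and $Z_k=0$.

Let $k\le w$. With $V_0=0$, we have $V_kR_k=V_{k-1}R_{k-1}+v_{\pi(k)}\nu_{\pi(k)}$. This
rearranges to $v_{\pi(k)}(R_{k-1}-\nu_{\pi(k)})=V_kd_k$. Since $\Pr(\kappa>k)=1-V_k/V_w$ and
$\Pr(\kappa=k)=v_{\pi(k)}/V_w$, we obtain
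\[
\E Z_k=\Big(1-\frac{V_k}{V_w}\Big)d_k+\frac{V_kd_k}{V_w}=d_k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
The running time follows from Lemmas~\ref{lem:learn} and~\ref{lem:oracle}. For the regret we may
assume $T>n$, since otherwise $\Reg(T)\le T\le\sqrt{nT}$. Let $\pi^*$ be the best permutation.
Draw an infinite sequence of payoffs for each item in advance, and reveal its entries one at a
time as the item is selected. Define
\[
\zeta_i=\big(\mu_i-\inf_sU_{i,s}\big)_+,\qquad \underline\nu_i=(\mu_i-\zeta_i)_+ .
\]
These quantities depend only on the payoff sequences, and $\underline\nu\le\nu^t$ for all $t$.

\emph{Step 1: regret in terms of the indices.} Condition on the payoff sequences. They are
independent of the random draws of the algorithm and of the users. By Lemma~\ref{lem:Z},
$z^t\in[0,1]^{n+1}$. Given the history and the atom, the mean of $z^t_j$ is
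\[
\sum_{k:\phi^t(k)=j}d_k\ind{k\le w^t}\ \le\ \ind{j\le w^t}\sum_{k:\phi^t(k)=j}d_k ,
\]
because $\phi^t(k)\le k$. Average over the atom. Given the history, the mean of $z^t_j$ is then
$x^t_j\ell^t_j$ for some $\ell^t_j$ with $0\le\ell^t_j\le\ind{j\le w^t}$. Also,
$\ip{\ell^t}{x^t}$ is the conditional mean of $\sum_jz^t_j=1-\nu^t_{y^t}$.

By Lemma~\ref{lem:mono}, some permutation is monotone and dominates $\pi^*$ for the payoffs
$\underline\nu$. Let $x^*$ be its vector of drops. This vector is fixed under our conditioning,
and $x^*\in\cK(\underline\nu)\subseteq\cK(\nu^t)$ for every $t$. Moreover,
$\ip{\ell^t}{x^*}\le\sum_{j\le w^t}x^*_j\le1-R_{w^t}(\pi^*;\underline\nu)$. Apply
Lemma~\ref{lem:learn} and remove the conditioning to get
\begin{equation}\label{eq:s1}
\E\sum_t\big(R_{w^t}(\pi^*;\underline\nu)-\nu^t_{y^t}\big)\le6\sqrt{(n+1)T}\le8\sqrt{nT}.
\end{equation}

\emph{Step 2: indices that are too low.} Fact~\ref{fact:moss} with $\delta=n/T$ gives
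$\Pr(\zeta_i>x)\le15n/(Tx^2)$. Integrating, $\E\zeta_i\le2\sqrt{15n/T}\le8\sqrt{n/T}$. The map
$R_{w^t}(\pi^*;\cdot)$ is an average with deterministic coefficients, so
\begin{equation}\label{eq:s2}
\E\sum_t\big(R_{w^t}(\pi^*;\mu)-R_{w^t}(\pi^*;\underline\nu)\big)\le8\sqrt{nT}.
\end{equation}

\emph{Step 3: indices that are too high.} Let $\lambda=\sqrt{n/T}$. At the first selection of
$i$, the excess $\nu^t_i-\mu_i$ is at most $1$. At selection number $s+1$ it is at most
\[
(U_{i,s}-\mu_i)_+\le\lambda+b_s+(\hat\mu_{i,s}-\mu_i-\lambda)_+ .
\]
We sum the first term over the $T$ rounds, and the other two over all $i$ and all $s\ge1$. For
each item,
\begin{align*}
\sum_{s\ge1}b_s&\le2\sqrt{T/n}\int_0^1\sqrt{x^{-1}\log(1/x)}\,dx\le6\sqrt{T/n},\\
\sum_{s\ge1}\E(\hat\mu_{i,s}-\mu_i-\lambda)_+&\le\int_\lambda^\infty\sum_{s\ge1}e^{-sx^2/2}\,dx
\le\int_\lambda^\infty\frac{2}{x^2}\,dx=2\sqrt{T/n}.
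\end{align*}
Therefore
\begin{equation}\label{eq:s3}
\E\sum_t\big(\nu^t_{y^t}-\mu_{y^t}\big)\le n+9\sqrt{nT}\le10\sqrt{nT}.
\end{equation}
Adding \eqref{eq:s1}, \eqref{eq:s2} and~\eqref{eq:s3} proves the theorem.
\end{proof}

Only Step 2 uses that the windows are fixed in advance. If $w^t$ may depend on earlier rounds,
replace $T/(ns)$ by $T/s$ in $b_s$. Fact~\ref{fact:moss} with $\delta=1/T$ and a union bound
then give $\E\max_i\zeta_i\le8\sqrt{n/T}$, which restores~\eqref{eq:s2}. Each $b_s$ grows by at
most $2\sqrt{(\log n)/s}$. The expected regret against each fixed permutation is then at most
$26\sqrt{nT}+4\sqrt{nT\log n}$.

\subsection{The Lower Bound}\label{sec:lb}

If every window has size one, the problem is the $n$-armed bandit. Its minimax regret is
$\Omega(\sqrt{nT})$ for $T\ge n$, for stochastic as well as adversarial payoffs \citep{ACFS}. So
Theorem~\ref{thm:stoch} is tight.

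For deterministic users, \citet{ANP} achieve regret $O(\log T)$ on each instance with distinct
means. This is not possible for logit users.

\begin{proposition}
There are four items with fixed weights and means on which every algorithm has regret
$\Omega(\sqrt T)$ for some window sequence, even if it knows the means.
\end{proposition}
\begin{proof}
Take $v=(1,1,10,10)$ and $\mu=(1,0,\frac25,\frac25)$. The permutations $(1,2,3,4)$ and
$(1,3,4,2)$ have $(R_2,R_3)$ equal to $(\frac12,\frac5{12})$ and $(\frac5{11},\frac37)$,
respectively. For any other permutation, this pair is coordinatewise at most one of the two.
Draw the windows independently, with size $2$ with probability $11/53$ and size $3$ otherwise.
The two permutations then have the same expected payoff, and no algorithm earns more in
expectation. The difference of their total payoffs is a centered random walk with steps $1/22$
and $-1/84$. The better of the two in hindsight thus gains $\Omega(\sqrt T)$ in expectation.
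Some fixed window sequence forces at least this much regret.
\end{proof}

\section{Adversarial Payoffs and Stochastic Windows}\label{sec:adv}

Now the payoff vectors $r^1,\dots,r^T\in[0,1]^n$ are arbitrary and fixed in advance. The windows
are drawn independently from a known distribution $q$. A permutation $\pi$ induces the selection
probabilities
\[
p_i(\pi)=\sum_wq_w\,\frac{v_i\,\ind{i\in S_w}}{V_w},
\]
and we define $\Reg(T)=\max_\pi\sum_t\ip{r^t}{p(\pi)}-\E\sum_tr^t_{y^t}$.

\begin{theorem}\label{thm:adv}
There is an algorithm that runs in time $\mathrm{poly}(n,T)$ and has $\Reg(T)\le6\sqrt{nT}$.
\end{theorem}
\begin{proof}
Let $\cK=\mathrm{conv}\{p(\pi)\}\subseteq\Delta_n$ be the set of admissible selection
probabilities. Given $c\in\R^n$, put $r_i=\|c\|_\infty-c_i\ge0$. Then
$\ip c{p(\pi)}=\|c\|_\infty-F(\pi)$. So Algorithm~\ref{alg:fptas} minimizes $\ip c\cdot$ over
$\cK$ up to an additive $2\epsilon\|c\|_\infty$. It is thus an oracle for $\cK$ whose answers
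come with permutations.

Run \Learn{} with $\cK_t=\cK$. In round $t$, display a permutation drawn from the mixture that
represents $x^t$. The selected item then has distribution $x^t$. Give \Learn{} the vector
$z^t_i=(1-r^t_i)\ind{y^t=i}$. Lemma~\ref{lem:learn} applies with $\ell^t_i=1-r^t_i$ and
$x^*=p(\pi)$ for any permutation $\pi$.
\end{proof}

The case $q_1=1$ shows, as in Section~\ref{sec:lb}, that this bound is tight up to a constant.

\section{The Limits of Efficient Ranking}\label{sec:hard}

An \emph{outside option} is an additional alternative $0$, with weight $v_0>0$ and payoff $r_0$,
that belongs to every window. In its presence $V(S)$ includes $v_0$ and $N(S)$ includes
$v_0r_0$. If all $n$ items must be displayed, the expected payoff along an optimal list may rise
and then fall, and~\eqref{eq:single} can fail. The next theorem shows that no other method can
give an FPTAS in this case. Its proof is in Appendix~\ref{app:hard}.

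\begin{theorem}\label{thm:hard}
Suppose there is an outside option with $v_0=1$ and $r_0=0$, all $n$ items must be displayed,
$r\in[0,1]^n$ and $q\in\Delta_n$. There is a constant $C$ such that, given an instance and a
number $\theta$, it is NP-hard to distinguish $\max_\pi F(\pi)\ge\theta+n^{-C}$ from
$\max_\pi F(\pi)\le\theta$. This holds even if all numerators and denominators in the input are
at most $n^C$. In particular, there is no FPTAS unless $\mathrm P=\mathrm{NP}$.
\end{theorem}

An adversary who controls both payoffs and windows can simulate an outside option.

\begin{corollary}\label{cor:hard}
Consider the model of Section~\ref{sec:prelim}, without an outside option, where the pairs
$(w^t,r^t)\in[n]\times[0,1]^n$ are arbitrary and fixed in advance. Let $c>0$. Unless
$\mathrm{NP}=\mathrm{RP}$, no randomized algorithm running in time polynomial in $T$ and the
input length has expected regret $\mathrm{poly}(n)\,T^{1-c}$ against the best fixed permutation.
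\end{corollary}
\begin{proof}
Take an instance from Theorem~\ref{thm:hard} and treat alternative $0$ as an ordinary item. Draw
the rounds independently. With probability $2/3$, the window has size $1$, item $0$ pays $1$ and
all other items pay $0$. With probability $1/3$, the window has size $w+1$ with $w\sim q$, and
the payoffs are $r$. A permutation of the form $(0,\pi)$ has expected payoff $2/3+F(\pi)/3$.
Every other permutation has expected payoff at most $1/3$. The two cases of the theorem are
therefore separated by a gap $\Gamma=n^{-C}/3$.

Simulate the algorithm for a polynomial number $T$ of rounds, chosen so that its regret bound is
at most $\Gamma T/4$. The permutation displayed in a uniformly random round falls short of the
optimum by at most $\Gamma/4$ in expectation. With probability at least $3/4$ it falls short by
less than $\Gamma$. We compute its value exactly, and accept if this exceeds $2/3+\theta/3$.
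This distinguishes the two cases with one-sided error.
\end{proof}

\section{Conclusion}

For logit users with limited attention, a platform can compute a nearly optimal ranking in fully
polynomial time. It can also learn to rank efficiently with regret $\Theta(\sqrt{nT})$ in both
settings of \citet{ANP}, so it loses only a constant factor in minimax regret by not choosing
the item itself. These results rest on the monotonicity of expected payoffs along an optimal
list. In two natural variants where monotonicity fails, the problem is computationally hard. We
have not tried to reduce the degree of the polynomial running times, which is large. We also
leave open whether the problem of Section~\ref{sec:offline} can be solved exactly in polynomial
time, and which other random utility models admit an FPTAS.

\appendix

\section{Technical Facts and Lemmas}\label{app:facts}

The following is Lemma 9.3 of \citet{LS}.

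\begin{fact}\label{fact:moss}
Let $\bar X_s$ be the average of the first $s$ terms of a sequence of independent centered
$1$-sub-Gaussian variables. For $\delta\in(0,1)$ and $x>0$,
\[
\Pr\Big(\exists s\ge1:\ \bar X_s+\sqrt{\tfrac4s\big(\log\tfrac1{s\delta}\big)_+}+x\le0\Big)
\le\frac{15\delta}{x^2}.
\]
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
Let $\gamma=1/(mT)$, $\eta=1/\sqrt T$ and $\xi=1/(T+1)$. Let $\psi(x)=-2\sum_k\sqrt{x_k+\gamma}$.
Its Bregman divergence is
\[
D(x',x)=\sum_k\frac{\big(\sqrt{x'_k+\gamma}-\sqrt{x_k+\gamma}\big)^2}{\sqrt{x_k+\gamma}} .
\]
Let $x^0$ be uniform and $\hat\ell^0=0$. For $t\ge1$, let $\hat\ell^t_k=z^t_k/(x^t_k+\gamma)$. Put
$f_t(x)=\eta\ip{\hat\ell^t}x+D(x,x^t)$ and $\cK_{T+1}=\cK_T$. The procedure chooses
$x^{t+1}\in\cK_{t+1}$ so that
\begin{equation}\label{eq:vi}
\ip{\nabla f_t(x^{t+1})}{x^{t+1}-x}\le\xi\qquad\text{for all }x\in\cK_{t+1}.
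\end{equation}

\emph{Computation.} Start at any oracle answer $x$. Query the oracle with $\nabla f_t(x)$ and
accuracy $\xi/2$, and let $s$ be its answer. If $\ip{\nabla f_t(x)}{x-s}\le\xi/2$, then $x$
satisfies~\eqref{eq:vi} and we stop. Otherwise replace $x$ by $x+\lambda(s-x)$ with
$\lambda=\xi\gamma^{3/2}/2$, and repeat. On the simplex the Hessian of $f_t$ has norm at most
$\gamma^{-3/2}/2$, and $\|s-x\|_2^2\le2$. Each step thus lowers $f_t$ by at least
$\lambda\xi/2-\lambda^2\gamma^{-3/2}/2=\xi^2\gamma^{3/2}/8$. On the simplex $f_t$ is
nonnegative, and both $f_t$ and its gradient are bounded by $\mathrm{poly}(m,T)$. So the
process ends in polynomial time.

\emph{Regret.} Take $x=x^*$ in~\eqref{eq:vi}. The three-point identity for $D$ gives
\[
\eta\ip{\hat\ell^t}{x^t-x^*}\le\xi+D(x^*,x^t)-D(x^*,x^{t+1})
+\Big[\eta\ip{\hat\ell^t}{x^t-x^{t+1}}-D(x^{t+1},x^t)\Big].
\]
Write $a=\sqrt{x^t_k+\gamma}$ and $b=\sqrt{x^{t+1}_k+\gamma}$. We have $\hat\ell^t_k\ge0$ and
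$a^2-b^2\le2a(a-b)$. So coordinate $k$ contributes to the bracket at most
\[
2\eta\hat\ell^t_k\,a(a-b)-(a-b)^2/a\le\eta^2(\hat\ell^t_k)^2a^3 .
\]
Since $(z^t_k)^2\le z^t_k$, the conditional mean of this is at most $\eta^2a$. Also,
$\sum_k\sqrt{x^t_k+\gamma}\le\sqrt{2m}$. Hence the bracket has conditional mean at most
$\eta^2\sqrt{2m}$, and for $t=0$ it is nonpositive.

Next, $D(x^*,x^0)=\psi(x^*)-\psi(x^0)\le2\sqrt{2m}$. Finally, the conditional mean of
$\hat\ell^t_k$ is $\ell^t_kx^t_k/(x^t_k+\gamma)$. So the conditional mean of
$\ip{\hat\ell^t}{x^t-x^*}$ is at least $\ip{\ell^t}{x^t-x^*}-\gamma m$. Summing over
$t=0,\dots,T$ bounds the regret by
\[
\frac{1+2\sqrt{2m}}{\eta}+\eta T\sqrt{2m}+\gamma mT=3\sqrt{2mT}+\sqrt T+1\le6\sqrt{mT}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We reduce from Exact Cover by 3-Sets, which is NP-complete \citep{GJ}. The input is a list of $J$
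triples in a universe $[K]$, and the question is whether some of them partition $[K]$. Put
$h=3J$. We may assume $K\le h$.

The first $h$ items of the list will encode a choice of triples. Short windows will check that
each triple is taken or left as a whole, and long windows will check that each element is
covered once. Each check also produces an unwanted affine function of the first $h$ items. Two
heavily weighted windows force the sum of these affine functions to vanish, by fixing the
low-order digits of the total weight.

\medskip
\noindent\textbf{Tokens.} For triple $j$ create six \emph{tokens}: one for each of its three
elements, and three spares. Let $P$ be the set of all $6J$ tokens. A token $i$ of triple $j$ has
\emph{size}
\[
s_i=40J^2+10(J-j)+\sigma_i,
\]
where $\sigma_i$ takes the values $0,0,3$ on the element tokens and $1,1,1$ on the spares. Three
tokens of a triple have $\sigma$-sum $3$ exactly when they are all element tokens or all spares.
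A token for element $k$ has \emph{label} $b_i=2k-1$, and a spare has label $b_i=2K+1$. We write
$s(X)$ and $b(X)$ for sums over a set $X$ of tokens. For $j\in[J]$ and $k\in[K]$, set
\begin{gather*}
\theta_j=40J^2+10(J-j)-1,\qquad \tau_j=1+\sum_{j'\le j}\big(120J^2+30(J-j')+3\big),\\
D_k=b(P)-K^2-(h-K)(2K+1)+k^2 .
\end{gather*}
For $I\subseteq P$ define
\begin{align*}
A_j(I)&=1+3j\theta_j+\sum_{i\in I}(s_i-\theta_j)_+-\tau_j,&
Y_j&=\{i\in I:s_i>\theta_j\},\\
A'_k(I)&=D_k-b(I)-2k^2+\sum_{i\in P\setminus I}(2k-b_i)_+,&
Y'_k&=\{i\in P\setminus I:b_i<2k\}.
\end{align*}
Here $Y_j$ consists of the tokens of $I$ from the first $j$ triples. The set $Y'_k$ consists of
the tokens outside $I$ that belong to the elements $1,\dots,k$. Every token satisfies
$|s_i-\theta_j|\ge1$ and $|b_i-2k|\ge1$. Hence, for $X\subseteq I$ with $|X|=3j$ and
$X'\subseteq P\setminus I$ with $|X'|=k$,
\begin{align}
1+s(X)-\tau_j&=A_j(I)-\sum_{i\in X\triangle Y_j}|s_i-\theta_j|\le A_j(I)-\ind{X\ne Y_j},
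\label{eq:A}\\
D_k-b(I)-b(X')&=A'_k(I)-\sum_{i\in X'\triangle Y'_k}|b_i-2k|\le A'_k(I)-\ind{|Y'_k|\ne k}.
\label{eq:B}
\end{align}
Write
\[
\sum_jA_j(I)+\sum_kA'_k(I)=c_0+c(I),\qquad c(I)=\sum_{i\in I}c_i .
\]
The numbers $c_0$ and $c_i$ are integers of magnitude polynomial in $J$.

Call $I$ \emph{valid} if, for some exact cover, it consists of the spares of the triples in the
cover and the element tokens of the other triples. In that case $|I|=h$, $|Y_j|=3j$ and
$1+s(Y_j)=\tau_j$. The set $P\setminus I$ holds one token for each element and $h-K$ spares, so
$|Y'_k|=k$ and $b(I)+b(Y'_k)=D_k$. By \eqref{eq:A} and~\eqref{eq:B}, all $A_j(I)$ and $A'_k(I)$
vanish. Thus $c_0+c(I)=0$ for valid $I$.

\medskip
\noindent\textbf{The instance.} Let $W$ be the maximum of $100$, $s(P)+2$, $b(P)$,
$|c_0|+\sum_i|c_i|$ and $\sum_k|D_k|$. It is polynomial in $J$, and it exceeds $h$ and every
$\tau_j+1$. Put
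\[
\delta=W^{-6},\quad\Lambda=W^{20},\quad L=W^{30},\quad\beta=W^{-60},\quad M=W^{70},\quad
\tau=\tau_J-\delta c_0 .
\]
We use payoffs in $[-1,1]$ and rescale at the end. The outside option has weight $1$ and payoff
$-1$. There are $n=6J+L+M$ items:
\begin{itemize}
\item the tokens, with weight $v_i=s_i+\delta c_i$ and payoff $-\beta b_i/v_i$;
\item $L$ \emph{boosters}, with weight $1$ and payoff $2/L$;
\item $M$ \emph{fillers}, with weight $1$ and payoff $0$.
\end{itemize}
All weights are at least $1$, and the tokens have total weight at most $W-1$. The objective is
$G=\Lambda G_1+G_2+G_3$, where
\begin{align*}
G_1&=\tau^2R_h+(\tau+L)^2R_{h+L}-L,\\
G_2&=\sum_{j=1}^J\big(\tau_j^2R_{3j}+\tau_j\big),\\
G_3&=\sum_{k=1}^K\Big(\frac{(1+L+M)R_{h+L+M+k}-1}{\beta}+D_k\Big).
\end{align*}

\medskip
\noindent\textbf{If there is an exact cover, then $\max G\ge-W^{-2}$.} Take a valid $I$. List its
tokens in order of their triples, then the boosters, then the fillers, and then the remaining
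tokens in order of label. We have $V_h=\tau$, so $R_h=-(1+\beta b(I))/\tau$ and
$R_{h+L}=(1-\beta b(I))/(\tau+L)$. This gives
\[
\Lambda G_1=-\Lambda(2\tau+L)\beta b(I)\ge-2W^{-9}.
\]
Next, $|V_{3j}-\tau_j|\le W^{-5}$ and $N_{3j}\ge-1-\beta W$. So each term of $G_2$ is at least
$-W^{-4}-\beta W^3$, and $G_2\ge-2W^{-3}$. Window $h+L+M+k$ has numerator $1-\beta D_k\in[0,1]$
and denominator at most $1+L+M+W$. So each term of $G_3$ is at least $-W/(\beta M)=-W^{-9}$,
and $G_3\ge-W^{-8}$. The three bounds add up to at least $-W^{-2}$.

\medskip
\noindent\textbf{If there is no exact cover, then $\max G\le-1/(2W)$.} Fix any permutation. Let
$Q_k$ be the set of tokens in window $h+L+M+k$. The numerator of this window is at most
$1-\beta b(Q_k)$, which is positive, and its denominator is at least $1+L+M$. Hence
\begin{equation}\label{eq:G3}
G_3\le\sum_k\big(D_k-b(Q_k)\big).
\end{equation}
As all payoffs are at most $1$, it follows that $G_2+G_3\le W^4$.

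Let $V=V_h\in[1,W]$. We have $R_h\le-1/V+2h/L$ and $R_{h+L}\le1/(V+L)$. The identity
\[
-\frac{\tau^2}{V}+\frac{(\tau+L)^2}{V+L}-L=-\frac{L(V-\tau)^2}{V(V+L)}
\]
then gives
\begin{equation}\label{eq:G1}
\Lambda G_1\le2W^{-7}-\tfrac12W^{19}(V-\tau)^2 .
\end{equation}
Both $V$ and $\tau$ are integer multiples of $\delta$. If they differ, then
$G\le2W^{-7}-W^7/2+W^4<-1$, and we are done.

So assume $V=\tau$. Let $I=S_h\cap P$. Then $1+s(I)+(h-|I|)-\tau_J=-\delta(c_0+c(I))$. The left
side is an integer and the right side has absolute value below $1$, so both are zero. If
$|I|<h$, then
\[
s(I)+(h-|I|)\le(h-1)(40J^2+10J)+1<40J^2h<\tau_J-1,
\]
which is a contradiction. Therefore $S_h=I\subseteq P$ and $c_0+c(I)=0$.

Put $U_j=1+s(S_{3j})\le W$. We have $R_{3j}\le-1/V_{3j}\le-1/U_j+W^{-5}$. So the $j$th term of
$G_2$ is at most
\[
\tau_j-\frac{\tau_j^2}{U_j}+W^{-3}=(U_j-\tau_j)-\frac{(U_j-\tau_j)^2}{U_j}+W^{-3}.
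\]
We bound $U_j-\tau_j$ by~\eqref{eq:A} with $X=S_{3j}$. The set $Q_k$ contains $I$ and at least $k$
other tokens, because only $L+M$ items are not tokens. We bound the $k$th term
of~\eqref{eq:G3} by~\eqref{eq:B}, taking any $k$ of these tokens as $X'$. The terms $A_j(I)$ and
$A'_k(I)$ sum to zero. Together with~\eqref{eq:G1}, this yields
\[
G\le2W^{-2}-\sum_j\Big(\ind{S_{3j}\ne Y_j}+\frac{\ind{U_j\ne\tau_j}}W\Big)
-\sum_k\ind{|Y'_k|\ne k}.
\]
Suppose that all the indicators vanish. The equalities $S_{3j}=Y_j$ show that $I$ has three
tokens from each triple. The equalities $U_j=\tau_j$ show that these three have $\sigma$-sum
$3$, so they are all element tokens or all spares. The equalities $|Y'_k|=k$ show that each
element has exactly one token outside $I$. The triples whose element tokens lie outside $I$ then
form an exact cover, contrary to assumption. So some indicator equals $1$, and
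$G\le2W^{-2}-1/W\le-1/(2W)$.

\medskip
\noindent\textbf{Rescaling.} The two cases are separated by at least $1/(4W)$. Up to an additive
constant, $G$ is a nonnegative combination of the values $R_w$, with coefficients that sum to at
most $\mathrm{poly}(W)$. Normalize these coefficients to obtain $q\in\Delta_n$, and replace every
payoff $r$ by $(r+1)/2$. The payoffs now lie in $[0,1]$, and $r_0=0$. The gap is at least
$1/\mathrm{poly}(W)$, and all numerators and denominators are at most $\mathrm{poly}(W)$. Since
$W\le n\le\mathrm{poly}(J)$, the hardness claim follows. Finally $F\le1$, so an FPTAS run with
$\epsilon=n^{-C}/2$ would distinguish the two cases.\qed

\section{Extensions Based on Practical Considerations}\label{app:ext}

\subsection{An Outside Option with Empty Positions}

\begin{theorem}\label{thm:empty}
Suppose there is an outside option with $v_0>0$ and $r_0\ge0$, and the platform may omit items
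and leave positions empty. Then the full-information problem has an FPTAS. The list it returns
has empty positions only at the end.
\end{theorem}
\begin{proof}
Add $n$ blank items with weight $0$ and line $g\equiv0$. A list is now a permutation of $2n$
items, of which only the first $n$ are displayed. Fact~\ref{fact:swap} holds with the outside
option included in every set. This time label the items so that $v_1\ge\dots\ge v_{2n}$, and
define $H_i(\rho)$ and $\cH_i$ by the same formulas as before. For $j>i$ the function
$D=g_j-g_i$ is now nondecreasing, so $\cH_i$ is again a chain. Among the maximizers of $F$, keep
those that maximize $\sum_{w\le n}R_w$. Among these, let $\pi$ have the fewest inversions.

We claim that $R_1\le\dots\le R_n$. Suppose that $R_w<R_{w-1}$ for some $2\le w\le n$. Then
$g_{\pi(w)}(R_w)<0$. If $w<n$, swapping positions $w$ and $w+1$ cannot increase $R_w$. So
$g_{\pi(w+1)}(R_w)<0$ as well, and $R_{w+1}<R_w$. By induction, all of $R_w,\dots,R_n$ are below
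$R_{w-1}$. Putting blanks in positions $w,\dots,n$ would then be a strict improvement, a
contradiction.

Thus \eqref{eq:single} holds on $[n]$. Let $i=\pi(k)$ and $j>i$, and suppose at least one of the
two is displayed. The two swaps in the proof of Lemma~\ref{lem:cut}, with only the windows
$w\le n$ counted, show that $j$ precedes $i$ exactly when $D(R_{\min(k,n)})>0$. Now reorder the
undisplayed items by decreasing $g_i(R_n)$, breaking ties by increasing label. The same
statement then holds for pairs of undisplayed items. So some optimal permutation is separated.

Lemma~\ref{lem:split} uses nothing about $\cH_i$ except that it contains $P_i$. The proof of
Theorem~\ref{thm:fptas} therefore applies to the $2n$ items, with $q_w=0$ for $w>n$ and with
initial sums $(V,N)=(v_0,v_0r_0)$.

To remove gaps, scan the resulting list. Keep an item only if its payoff is at least the value
$R$ of the items kept so far together with the outside option. This value never decreases during
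the scan, and it exceeds the payoff of every item discarded so far. So no window gets worse.
Moving the kept items to the front of the list can then only help.
\end{proof}

Since $r_0$ is arbitrary, Theorem~\ref{thm:empty} gives an oracle for the admissible selection
probabilities of all $n+1$ alternatives. The proof of Theorem~\ref{thm:adv} then yields regret
$6\sqrt{(n+1)T}$ in polynomial time for this model, with adversarial payoffs and stochastic
windows.

\subsection{Heterogeneous Users}

In the setting of Section~\ref{sec:adv}, suppose that each user independently belongs to one of
$m$ types with known probabilities. Each type has its own known weights and window distribution,
and the platform sees the type before it ranks. The benchmark is the best fixed map from types
to permutations.

Such a map induces selection probabilities in $\Delta_n$, averaged over the type. A linear
function of these probabilities is optimized by running Algorithm~\ref{alg:fptas} once for each
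type. In each round we draw a map from the mixture returned by \Learn{} and apply it to the
arriving type. The proof of Theorem~\ref{thm:adv} gives regret $6\sqrt{nT}$, independently of
$m$, in time $\mathrm{poly}(n,m,T)$.

\end{document}
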